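# Almost Optimal Regret in Quasi-Polynomial Time for Recommendation Learning without a Synthetic Controls Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A synthetic control oracle tells a recommender how to infer one user's rewards from those of other users. We ask what it costs, in regret and in computation, to learn these counterfactuals from the recommendations themselves. There are $N$ users and $K$ arms, and the mean rewards form an unknown matrix of rank $r$. For every fixed $r$ and $\delta>0$, we give a quasi-polynomial-time algorithm with regret $\tilde O((N+K)^{(1+\delta)/2}\sqrt T)$. This matches the minimax lower bound up to an arbitrarily small power of $N+K$. No features, historical data, incoherence, condition number or cluster structure are needed. Arrival probabilities may be arbitrary and unknown, and an entrywise deviation $\zeta$ from low rank adds only $O(r^2\zeta T)$. The main step is a learned oracle that is accurate on every candidate arm of almost every user, however the candidate sets are arranged.

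## I. Introduction

A recommender serves the same users many times and sees a reward only for the item it shows. To learn quickly, it must transfer experience between users. Kang and Kumar [1], building on [2], obtain bounded regret by assuming an oracle for this transfer. Their oracle, motivated by synthetic control methods [3], returns exact coefficients expressing one user's mean rewards through those of others.

A running system has to learn this information and pay for it in regret. The resulting problem is the contextual low-rank bandit [4]–[6]. Write $n=N+K$. A rank-$r$ matrix has about $rn$ parameters, so one hopes for regret near $\sqrt{nT}$ instead of the unstructured $\sqrt{NKT}$. Five issues stand in the way.

*Issue (1):* A latent factor may be weak, or may concern few users. Spectral methods exclude this by assuming incoherence and good conditioning.

*Issue (2):* A user can afford precise measurements only on her nearly optimal arms. The available entries therefore form an irregular pattern that depends on the matrix.

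*Issue (3):* Small average error is not enough. An estimate can be wrong on only a $1/K$ fraction of the entries and still miss every user's best arm.

*Issue (4):* Fitting a low-rank matrix to an arbitrary pattern is computationally hard [7], and exhaustive search takes time exponential in $rn$.

*Issue (5):* Arrival rates are uneven, and low rank holds only approximately.

We address these issues as follows.

- For issue (1), every user and every arm keeps its own ellipsoid, and progress is measured without reference to the singular values of the reward matrix.
- For issues (2) and (4), we cut the pattern into pieces with few large singular values. On each piece, a search in polylogarithmic dimension improves all the ellipsoids at once.
- For issue (3), we locate rare errors by generalizing from those we happen to see. With $q$ measurements per user, this leaves about $n^{1+\delta}/q$ users with any error at all. A standard generalization bound permits about $Kn/q$ wrong entries.
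- For issue (5), we group users by frequency, and we use only entrywise closeness to low rank.

Section II gives background, and Section III states the model and main theorem. Sections IV and V present the algorithm and its analysis. Sections VI and VII contain conclusions and related works. Proofs are in Section VIII.

## II. Preliminaries

### A. Regret results for contextual low-rank bandits

For $r,N,K\ge2$ and $T\ge n$, the minimax regret is $\Omega(\sqrt{nT})$ [5]. Indeed, identical rows give a $K$-armed bandit, and two distinct columns give $N$ independent two-armed bandits.

Jedra et al. [6] obtain $\tilde O(r^{5/4}n^{3/4}\sqrt T)$ for incoherent, well-conditioned, nearly square matrices with nearly uniform arrivals. They leave the rate $\tilde O(\sqrt{\mathrm{poly}(r)\,nT})$ open. Without conditioning assumptions, Lee et al. [5] obtain regret growing as $T^{(3r+1)/(3r+2)}$.

### B. Kernels

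Let $\alpha,\beta$ be measures on finite sets $X,Z$, and let $c:X\times Z\to[0,\infty)$. Put
$$(cf)(x)=\sum_y c(x,y)f(y)\beta(y),\qquad \omega(x,y)=\alpha(x)c(x,y)\beta(y).$$
Let $\sigma_j(c;\alpha,\beta)$ be the $j$th singular value of $c:L^2(\beta)\to L^2(\alpha)$.

The triple $(c,\alpha,\beta)$ is *$b$-bounded* if both measures have mass at most 2 and, on their supports,
$$\sum_y c(x,y)\beta(y)\le b,\qquad \sum_x c(x,y)\alpha(x)\le b.$$
Then $\sigma_1\le b$ by Schur's test. Restricting the measures to subsets preserves boundedness and increases no singular value.

For a bipartite multigraph $H$ with $e(H)$ edges, let $\pi_1,\pi_2$ be the laws of the two ends of a uniform edge, and set
$$c_H(x,y)=\frac{e(H)\,\mathrm{mult}(x,y)}{\deg_H x\,\deg_H y}.$$
The triple $(c_H,\pi_1,\pi_2)$ is 1-bounded, and its measure $\omega$ is uniform on the edges.

### C. Three standard tools

**Sparsification** (Maurey, Jones; see [8]). If $z$ is in the convex hull of given vectors of norm at most $R$ in a Hilbert space, one can find $h$ of them whose average is within $2R/\sqrt h$ of $z$. It suffices to choose each $g_j$ with $\langle g_j-z,\sum_{i<j}(g_i-z)\rangle\le0$.

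**Boosting** [9]. Suppose a procedure returns, for any distribution on a finite set $\Omega$, a subset of probability at least $2/3$. Then $O(1+\ln|\Omega|)$ calls produce an odd number of subsets such that every element lies in more than half of them.

**Sign patterns** [10]. Any $m$ real polynomials of degree at most two in $v$ variables have at most $(O(m))^v$ joint sign patterns.

## III. The main model

### A. Rewards model and objective

Let $A$ be the set of $N$ users and $M$ the set of $K$ arms. Pulls of arm $y$ by user $x$ give independent 1-sub-Gaussian rewards with mean $\mu_{xy}\in[0,1]$.

**Assumption 1.** There is $\mu^0\in[0,1]^{A\times M}$ of rank at most $r$ with $|\mu_{xy}-\mu^0_{xy}|\le\zeta$ for all $x,y$.

The simplified model of [1] is the case $\zeta=0$, with $r$ the total dimension of the observed and unobserved factors.

If user $x_t$ arrives at time $t$ and receives arm $y_t$, then
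$$\mathrm{Regret}(T)=\sum_{t\le T}\Big(\max_y\mu_{x_ty}-\mu_{x_ty_t}\Big).$$

### B. User arrivals

The users $x_t$ are drawn independently from an arbitrary unknown distribution $(p_x)_{x\in A}$.

### C. Main result

We assume $n\ge16$ and $1\le r\le n$. Running times count real arithmetic operations, with exact singular value decompositions and exponentials allowed. The notation $\tilde O$ hides a fixed polynomial in $r$ and a logarithmic parameter $L$, independent of $\delta$. In Theorem 1, $L=\ln(nT)$.

**Theorem 1.** For every $\delta\in(0,1]$ there is a randomized algorithm, given only $N,K,r,\delta$, such that for all $T$,
$$\mathbb E[\mathrm{Regret}(T)]\le \tilde O\big(n^{(1+\delta)/2}\sqrt T\big)+O(r^2\zeta T).$$
Its total running time is $(nT)^{(\ln n)^{O(\ln(r+1)/\delta)}}$.

The rank may also grow. If $\ln r=o(\ln n/\ln\ln n)$ and $\zeta=0$, a slowly vanishing $\delta$ gives regret $n^{1/2+o(1)}\sqrt T\,\mathrm{polylog}\,T$ in time $(nT)^{n^{o(1)}}$.

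## IV. The algorithm

From now on, *quasi-polynomial* means $\exp\big(L(\ln n)^{O(\ln(r+1)/\delta)}\big)$. We fix
$$d=r+1,\quad \varepsilon=\delta/6,\quad \kappa=1/24,\quad b=50,\quad s=8d/\kappa,\quad \Lambda=2s(2s+1)+1.$$

***Learned oracle.*** The following theorem replaces the oracle assumption of [1].

**Theorem 2.** Let $w\in(0,1]$, $L\ge\ln(n/w)$ and $q\ge1$. Let the table $Y$ be entrywise within $w$ of a matrix $\mu^0\in[0,1]^{A\times M}$ of rank at most $r$. Let $S_x\subseteq M$ be arbitrary given sets.

There is a quasi-polynomial-time algorithm that reads only entries $Y_{xy}$ with $y\in S_x$, in $\tilde O(1)$ batches of $\tilde O(q)$ entries per user, and outputs $\hat Y$. With probability at least $1-e^{-L}$, all but $\Gamma/q$ users satisfy
$$|\hat Y_{xy}-Y_{xy}|\le\Lambda w\quad\text{for every }y\in S_x,$$
where $n\le\Gamma=\tilde O(n^{1+\delta})$.

We cap the oracle's reads and running time at these bounds. If a cap is reached or a step fails, it outputs zeros.

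***Phased elimination.*** Time is divided into epochs of lengths $1,2,4,\dots$. In an epoch of length $T'$, take $L$ to be a large constant times $\ln(nT')$.

Users who arrived fewer than $C'L$ times in the previous epoch receive arbitrary arms, where $C'$ is a large constant. The others are grouped by the dyadic interval $[\tau,2\tau)$ containing that count. Each group, of size $N'$, runs its own copy of Algorithm 1.

**Algorithm 1.** Set $S_x=M$ for every user in the group. For $\Delta=1,\frac12,\frac14,\dots$, while $\Delta\ge\Delta_*:=\sqrt{\Gamma/(N'\tau)}$:

1. Set $w=\Delta/(8\Lambda+8)$ and $q=\lceil\Delta\sqrt{\Gamma\tau/N'}\rceil$.
2. Run the oracle. To read $Y_{xy}$, average $\Theta(L/w^2)$ fresh pulls of $y$ by $x$, and store the result for this phase. A user with nothing to read receives any arm of $S_x$.
3. Keep in $S_x$ the arms whose estimate is within $\Delta/4$ of the largest estimate in $S_x$.

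Afterwards, each user receives any arm of $S_x$ until the epoch ends.

## V. Analysis of the algorithm

The oracle first computes an estimate that is right on most candidate pairs. It then sets aside a *container*, a set of pairs holding nearly all the large errors. It accepts the estimate outside the container and repeats on the remaining pairs.

We work in the setting of Theorem 2. "With high probability" means with failure probability at most $e^{-CL}$, for a constant $C$ as large as needed.

### A. Pieces with few large singular values

Call $H$ *tame* if, for each $\lambda\le1/6$, at most $(\ln n)^{C_1\ln(1/\lambda)/\varepsilon}$ singular values of $c_H$ exceed $\lambda$. Here $C_1$ is an absolute constant.

**Lemma 1.** Let $G$ be a bipartite multigraph with $1\le m\le n^2$ edges and positive vertex weights of total $\mathrm{wt}(G)$. In polynomial time one can find a nonempty tame induced subgraph $H$ with
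$$\deg_H z\ge \mathrm{wt}(z)\,m^{1-\varepsilon}/\mathrm{wt}(G)\quad\text{for all }z\in H.$$

Having few large singular values is preserved when the edges carry matrices.

**Lemma 2.** Let $(c,\alpha,\beta)$ be $b$-bounded with $\sigma_{k+1}\le\gamma^2/(2pb)$. For any linear contractions $J_{xy}$ of $\mathbb R^p$, the operator
$$(\mathcal Tf)(x)=\sum_y c(x,y)J_{xy}f(y)\beta(y)$$
has at most $k(2pb^2/\gamma^2)^4$ singular values of size at least $\gamma$.

### B. Ellipsoids

Choose a basis of maximal volume among the rows of $\mu^0$. By Cramer's rule, every row has coefficients in $[-1,1]$ in this basis. Appending a coordinate gives vectors $u_x,u_y\in[-1,1]^d$, with last coordinate 1, such that $\mu^0_{xy}=\langle u_x,u_y\rangle-1$. The algorithm does not know these vectors.

Fix a table $Y'$ with entries in $[-1,2]$ and a tolerance $w'\ge w$. Put
$$C_{xy}=\mathrm{diag}(I_r,-Y'_{xy})/w',\qquad\text{so that}\qquad u_x^\top C_{xy}u_y=(\mu^0_{xy}-Y'_{xy})/w'.$$

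A *configuration* assigns an invertible $d\times d$ matrix $E_z$ to each vertex $z$. The vertex is *enclosed* if $\|E_z^{-1}u_z\|\le1$. A pair is *wide* if $R_{xy}=E_x^\top C_{xy}E_y$ has Frobenius norm greater than $2s$. Thus
$$x,y\text{ enclosed and }(x,y)\text{ not wide}\ \Longrightarrow\ |\mu^0_{xy}-Y'_{xy}|\le2sw'. \tag{1}$$

**Lemma 3.** There is $\lambda_0=\Theta(d^{-6})$ with the following property. Let $0\le c\le W$, where $1\le W\le\mathrm{poly}(n)$. There is a family $\mathcal E$ of configurations, determined by $(c,W,Y',w')$, with $\ln|\mathcal E|=\tilde O(W)$.

Suppose $(c,\alpha,\beta)$ is $b$-bounded, $\sigma_{k+1}\le\lambda_0$, and
$$\omega\{|\mu^0-Y'|>w'\}\le\kappa/(4s^2).$$
Then in time $\exp(\mathrm{poly}(k,d)L)$ one can list members of $\mathcal E$, one of which satisfies
$$\alpha(\text{unenclosed})\le\kappa,\qquad\beta(\text{unenclosed})\le\kappa,\qquad\omega(\text{wide})\le\kappa. \tag{2}$$

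The family $\mathcal E$ does not depend on $\alpha,\beta$. We may therefore choose these measures after seeing a sample. First we use the lemma to obtain an initial estimate.

**Lemma 4.** Given $Y$ on a set $\Omega$ of pairs, one can compute in quasi-polynomial time a table $\tilde Y$ with entries in $[-1,2]$ such that $|\tilde Y-Y|\le2sw$ on $\Omega$. The set $\{|\tilde Y-Y|>2sw\}$ belongs to a family that does not depend on $\Omega$ and has log-cardinality $\tilde O(n^{1+2\varepsilon})$.

Call a pair *bad* if $|\tilde Y-Y|>2sw$ there, and an *outlier* if $|\tilde Y-Y|>\Lambda w$.

### C. Containers for rare errors

Outliers may concentrate on few vertices. We give those vertices extra weight so that Lemma 3 encloses them. The next lemma does this without creating many large singular values.

**Lemma 5.** There is an absolute constant $C_0$ with the following property. For $c,W$ as above and $\lambda\in(0,1]$, there is a family $\mathcal S$ of subsets of $X$, determined by $(c,W,\lambda)$, with $\ln|\mathcal S|=\tilde O(W/\lambda^2)$.

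Suppose $\pi,\nu$ have mass at most 1, $(c,\pi+\nu,\beta)$ is $b$-bounded, and $\sigma_{k+1}(c;\pi,\beta)\le\lambda$. With high probability, in time $\mathrm{poly}(n,L,1/\lambda)$, one can find $S\subseteq X$ and $S'\in\mathcal S$ with
$$\sigma_{k+1}(c;\pi+\nu|_{X\setminus S},\beta)\le C_0\lambda,\qquad \pi(S')\le\kappa,\qquad\nu(S\setminus S')\le\kappa.$$

**Lemma 6.** Let $H$ be a tame simple graph of pairs with $\theta^2W\le c_H\le W\le \mathrm{poly}(n)$ on its edges. Suppose at most a fraction $\kappa^3/s^2$ of the edges at each vertex are bad.

There is a family $\mathcal C$ of edge sets, determined by $(H,W,Y,\tilde Y)$, with $\ln|\mathcal C|=\tilde O(W)$ and the following property. Given any distribution $\nu$ on outliers of $H$, with high probability one can find $F\in\mathcal C$ with
$$|F|\le e(H)/4,\qquad\nu(F)\ge2/3.$$
This takes quasi-polynomial time and one batch of $\tilde O(\theta^{-2})$ reads per user.

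If every user has $D$ candidates, the values $W$ of all pieces sum to roughly $K/D$. The containers thus have descriptions about $D$ times shorter than the matrix. This offsets the fact that a sample contains each outlier only with probability $q/D$.

**Proposition 1.** There is $N_0=\tilde O(n^{1+\delta}/q)$ with the following property. Let $G$ consist of $D>q$ pairs for each of $N'\ge N_0$ users. With high probability, one can find a table $\tilde Y$ and accept at least $1/8$ of the pairs of $G$, of which at most $\tilde O(n^{1+\delta}/q)$ are outliers. This takes quasi-polynomial time and $\tilde O(1)$ batches of $\tilde O(q)$ reads per user, all within $G$.

Iterating Proposition 1 gives Theorem 2. In a phase of Algorithm 1, reading costs regret $\tilde O(N'q/\Delta)$, and the users on whom the oracle fails cost $O(\Gamma\Delta\tau/q)$. Our choice of $q$ balances these terms and gives Theorem 1.

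## VI. Conclusions

For fixed rank, the counterfactuals needed for recommendation can be learned at almost the minimax regret in quasi-polynomial time. Approximate low rank is the only structural assumption.

The guarantee is a worst-case one, so it does not imply the instance-wise bounded regret that [1] obtains from its oracle. The constants are far from practical. We do not know whether polynomial time is possible, or whether the factor $n^{\delta/2}$ can be removed within quasi-polynomial time.

## VII. Related works

The closest regret results are [5] and [6]. Jain and Pal [4] obtain $\sqrt T$ regret for rank one and $T^{2/3}$ regret for general rank, under incoherence. When there are only $r$ distinct rows, Lu and Zhang [11] attain $\tilde O(\sqrt{rnT})$. Our grouping by arrival frequency follows [5].

Under arbitrary sampling, max-norm methods control average error at a slow rate [12]. Partial matrix completion [13] permits abstention and bounds the average error on the completed entries. Neither gives a guarantee on whole rows like Theorem 2.

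Several ingredients adapt known ideas. Lemma 1 follows the decomposition method of Arora, Barak and Steurer [14], and the search in Lemma 3 is a form of the subspace enumeration used there. Lemma 2 uses the local-to-global argument of [15], and closely related comparison inequalities appear in [16]. The potential in Lemma 3 is a regularized form of those behind Tyler's estimator [17] and Forster's transform [18]. Counting low-rank sign patterns for generalization is due to [19]. Lemma 5 adapts spectral filtering from robust statistics [20]. The idea of containers with short descriptions goes back to Kleitman and Winston [21].

## VIII. Proofs

Matrix norms and inner products are Frobenius unless marked otherwise.

### Proof of Lemma 1

Let $\Psi(H)=e(H)^{1-\varepsilon}/\mathrm{wt}(H)$ and $t=\lceil(4/\varepsilon)\ln\ln(2n^2)\rceil$. Start with $H=G$ and apply the following rules while possible.

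1. Delete a vertex $z$ with $\deg_H z/\mathrm{wt}(z)<e(H)/\mathrm{wt}(H)$. This increases $\Psi$.
2. If there is no such vertex, let $P$ be the random walk operator, with stationary law $\pi(z)=\deg_H z/(2e(H))$. Consider $f=P^j(\mathbf 1_z/\pi(z))$ for all $z$ and $0\le j<t$. If a level set $\{f+Pf>v\}$ induces a subgraph with larger $\Psi$, pass to it.

Each step removes a vertex, so this takes polynomial time. At the end,
$$\deg_H z/\mathrm{wt}(z)\ge e(H)/\mathrm{wt}(H)\ge\Psi(H)\ge\Psi(G),$$
which is the degree bound.

Let $\chi(S)\le\pi(S)$ be the fraction of edges inside $S$. For each level set in rule 2, the stopping conditions give $\chi(S)^{1-\varepsilon}\le\mathrm{wt}(S)/\mathrm{wt}(H)\le2\pi(S)$. Hence $\chi(S)\le2\pi(S)^{1+\varepsilon}$.

Fix one of the functions $f$. With norms in $L^2(\pi)$, put $a=\|f\|^2\ge1$ and $g=f+Pf$. Then
$$\mathbb E_\pi g=2,\qquad \|g\|^2\le4a,\qquad \langle g,Pg\rangle\ge2\|Pf\|^2.$$
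For a uniform edge $zz'$, use $\pi(g>v)\le2/v$ and split the following integral at $v=2\sqrt a$:
$$\mathbb E\min(g(z),g(z'))^2=\int_0^\infty2v\,\chi(\{g>v\})\,dv\le8\sqrt a+2a^{-\varepsilon/2}\|g\|^2\le16a^{1-\varepsilon/2}.$$
Also $\mathbb E\max(g(z),g(z'))^2\le8a$. Cauchy–Schwarz gives $4\|Pf\|^4\le128a^{2-\varepsilon/2}$, so $\|Pf\|^2\le6a^{1-\varepsilon/4}$.

Initially $a=1/\pi(z)\le2n^2$. After $t$ iterations,
$$\|P^t(\mathbf 1_z/\pi(z))\|^2\le3\cdot6^{4/\varepsilon}.$$
The average of the left side over $z\sim\pi$ is $\operatorname{tr}P^{2t}$. The singular values of $c_H$ are eigenvalues of $P$, so at most $3\cdot6^{4/\varepsilon}\lambda^{-2t}$ of them exceed $\lambda$. ∎

### Proof of Lemma 2

Take $\ell$ orthonormal singular pairs $(g_i,f_i)$ with values at least $\gamma$. Let $F_y$ have columns $f_i(y)/\sqrt\ell$, and define $G_x$ likewise. Then $\int F_y^\top F_y\,d\beta=I/\ell$, and $F,G$ have $L^2$ norm 1.

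Put $\hat F_y=F_y^\top F_y/\|F_y\|$ and $\hat G_x=G_x^\top G_x/\|G_x\|$, with $0/0=0$. These have $L^2$ norm at most 1. We have
$$\gamma\le\int\operatorname{tr}(J_{xy}F_yG_x^\top)\,d\omega\le\sqrt p\int\sqrt{\langle\hat G_x,\hat F_y\rangle\,\|G_x\|\,\|F_y\|}\;d\omega.$$
Since $\int\|G_x\|\|F_y\|\,d\omega\le b$, Cauchy–Schwarz gives $\int\langle\hat G_x,\hat F_y\rangle\, d\omega\ge\gamma^2/(pb)$.

Let $\Pi$ project entrywise onto the top $k$ right singular functions $\phi_i$ of $c$. The last integral is at most $\sigma_{k+1}+b\|\Pi\hat F\|$. Therefore $\|\Pi\hat F\|\ge\gamma^2/(2pb^2)$.

On the other hand, $\langle\hat F_y,\hat F_{y'}\rangle^2\le\langle F_y^\top F_y,F_{y'}^\top F_{y'}\rangle$, and the right side integrates to $1/\ell$. So
$$\|\Pi\hat F\|^2=\iint\sum_{i\le k}\phi_i(y)\phi_i(y')\,\langle\hat F_y,\hat F_{y'}\rangle\,d\beta\,d\beta\le\sqrt{k/\ell}.$$
Comparing the two bounds proves the claim. ∎

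### Proof of Lemma 3

Set
$$\gamma=\frac{\kappa}{96bs^2},\qquad\lambda_0=\frac{\gamma^2}{2d^2b},\qquad h=\left\lceil\frac{16d^2W}{b\gamma^2}\right\rceil.$$
Let $\bar R_{xy}=R_{xy}/\|R_{xy}\|$ for wide pairs, and $\bar R_{xy}=0$ otherwise.

*The family.* An *atom* is a function
$$x\mapsto\pm2d\,c(x,y)\,\bar R_{xy}B\bar R_{xy}^\top,$$
where $y\in Z$ and $B$ belongs to a fixed orthonormal basis of the symmetric matrices. A *user move* replaces every $E_x$ by $E_x\exp(-\gamma G_x/2)$. We allow two choices of $G$:

- $G_x=-I$ for all $x$;
- an average of $h$ atoms, divided by $b$ and projected at each $x$ onto the Frobenius unit ball.

Arm moves are defined symmetrically. Let $\mathcal E$ consist of the configurations reachable from $E_z=I$ in $O(d^4L)$ moves, with a sufficiently large constant. A move is described by $O(hL)$ bits, so $\ln|\mathcal E|=\tilde O(W)$. The measures $\alpha,\beta$ do not enter this definition.

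*The potential.* Put
$$U_z=u_zu_z^\top+\frac{w^2}{12d}I,\qquad V_z=E_z^{-1}U_zE_z^{-\top},\qquad P_z=\frac{V_z}{1+\operatorname{tr}V_z},$$
$$\varphi_z=s\ln(1+\operatorname{tr}V_z)-\ln\det V_z,\qquad\Phi=\int\varphi_x\,d\alpha+\int\varphi_y\,d\beta.$$
Since $s\ge d$, we have $\Phi\ge0$. Initially $\Phi=O(dL)$.

Every allowed $G_x$ has operator norm at most 1, so $e^{\gamma G_x}\preceq I+\gamma G_x+\gamma^2I$. A user move thus changes $\varphi_x$ by
$$s\ln\big(1+\langle P_x,e^{\gamma G_x}-I\rangle\big)-\gamma\operatorname{tr}G_x\le-s\gamma\langle I/s-P_x,G_x\rangle+s\gamma^2.$$
Call $\int\langle I/s-P_x,G_x\rangle\, d\alpha$ the *gain* of the move. A gain of at least $4\gamma$ lowers $\Phi$ by at least $2s\gamma^2$, which can happen only $O(d^4L)$ times. The same holds for arm moves.

It now suffices to compute, at every configuration, $\exp(\mathrm{poly}(k,d))$ moves such that one has gain at least $4\gamma$ whenever (2) fails. We then list the whole search tree.

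*Unenclosed vertices.* An unenclosed user has $\operatorname{tr}P_x>1/2$. If such users have mass above $\kappa$, then $G=-I$ has gain at least $\kappa/2-2d/s=\kappa/4\ge4\gamma$. Arms are treated in the same way.

*Wide pairs.* Suppose $\omega(\text{wide})>\kappa$. On functions with values in the symmetric matrices, define
$$(\mathcal Tf)(x)=\sum_y c(x,y)\bar R_{xy}f(y)\bar R_{xy}^\top\beta(y).$$
If $|\mu^0_{xy}-Y'_{xy}|\le w'$, then $\|C_{xy}\|_{\rm op}\le2/w$ gives $\operatorname{tr}(U_xC_{xy}U_yC_{xy}^\top)\le2$. If this pair is also wide, then
$$\langle P_x,\bar R_{xy}P_y\bar R_{xy}^\top\rangle\le\frac{\operatorname{tr}(U_xC_{xy}U_yC_{xy}^\top)}{\|R_{xy}\|^2}\le\frac1{2s^2}.$$
For every pair, the left side is at most 1. Since $\langle I/s,\mathcal T(I/s)\rangle_\alpha=\omega(\text{wide})/s^2$, we obtain
$$\langle I/s-P,\mathcal TP\rangle_\alpha+\langle I/s-P,\mathcal T^*(I/s)\rangle_\beta=\langle I/s,\mathcal T(I/s)\rangle_\alpha-\langle P,\mathcal TP\rangle_\alpha\ge\frac{\kappa}{4s^2}=24b\gamma.$$
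After possibly exchanging users and arms, there is therefore an $f$ with $\|f(y)\|\le1$ everywhere and $\langle I/s-P,\mathcal Tf\rangle_\alpha\ge12b\gamma$. The algorithm tries both sides.

By Lemma 2, the right singular functions of $\mathcal T$ with value at least $\gamma$ span a space of dimension at most $k\,\mathrm{poly}(d)$. Enumerate a $\gamma$-net of its ball of radius $\sqrt2$. Some net point $f'$ satisfies
$$\|\mathcal Tf-\mathcal Tf'\|\le b\gamma+\sqrt2\gamma\le2b\gamma.$$

By Cauchy–Schwarz, $\sum_y\beta(y)\sum_B|\langle f'(y),B\rangle|\le2d$. Hence $\mathcal Tf'$ lies in the convex hull of the atoms with $\beta(y)>0$. Their $L^2(\alpha)$ norms are at most $2d\sqrt{Wb}$. Sparsification finds an average of $h$ atoms within $b\gamma$ of $\mathcal Tf'$.

On the support of $\alpha$, the function $\mathcal Tf/b$ takes values in the unit ball. The resulting $G$ is therefore within $3\gamma$ of it in $L^2(\alpha)$. Since $\|I/s-P\|_{L^2(\alpha)}\le2$, the gain is at least $12\gamma-6\gamma\ge4\gamma$. ∎

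### Proof of Lemma 4

Take any distribution on $\Omega$, and give a pair of probability $a$ multiplicity $\lceil a|\Omega|\rceil$. The resulting multigraph has $m\le2|\Omega|\le n^2$ edges.

While at least $\kappa m$ edges remain, apply Lemma 1 with unit weights and remove the edges of the piece found. Every piece has minimum degree at least $\kappa m/n^{1+2\varepsilon}$. The pieces therefore have $O(n^{1+2\varepsilon})$ vertices in total, counted with repetition.

On each piece apply Lemma 3 to $(c_H,\pi_1,\pi_2)$, with $W=\max c_H$, $Y'=Y$ and $w'=w$. For each listed configuration put
$$\hat u_z=E_zE_z^\top e_d/\|E_z^\top e_d\|^2,$$
where $e_d$ is the last coordinate vector. The last coordinate of $\hat u_z$ is 1.

If $z$ is enclosed, then $1=\langle e_d,u_z\rangle\le\|E_z^\top e_d\|$, so $\|E_z^{-1}\hat u_z\|\le1$. As in (1), the matrix $\langle\hat u_x,\hat u_y\rangle-1$, of rank at most $r$, is then within $2sw$ of $Y$ on every non-wide edge with enclosed ends. By (2), the best listed matrix errs on at most a $3\kappa$ fraction of the piece.

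Predict any pair by the first piece containing both its ends, and by zero if there is none. The pieces were induced subgraphs, so each removed edge is predicted by its own piece. This predictor errs on at most $4\kappa m$ edges, hence with probability at most $8\kappa=1/3$. Boost, take the entrywise median of the $O(L)$ predictors, and clip to $[-1,2]$. This gives $\tilde Y$.

The error set of $\tilde Y$ is determined by the vertex lists of the pieces and by the comparisons of their matrices with $Y\pm2sw$. These comparisons are signs of $\mathrm{poly}(n,L)$ quadratic polynomials in $O(rLn^{1+2\varepsilon})$ variables. The sign pattern bound completes the proof. ∎

### Proof of Lemma 5

Let $\mathcal V\subseteq L^2(\beta)$ be the orthogonal complement of the top $k$ right singular functions of $(c;\pi,\beta)$. Put $\lambda'=(C_0-1)\lambda$. For unit $f$ we have $(cf)^2\le Wb$ on the support of $\pi+\nu$.

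Build a list of unit vectors $f_j\in\mathcal V$, maintaining
$$\psi=\frac1{Wb}\sum_j(cf_j)^2,\qquad S=\{\psi\ge1\}.$$
While some unit $f\in\mathcal V$ has $\int_{X\setminus S}(cf)^2\,d\nu>\lambda'^2$, append it. Each step raises $\int\min(\psi,2)\,d\nu$ by at least $\lambda'^2/(Wb)$, so there are at most $2Wb/\lambda'^2$ steps. At the end, the singular value bound follows from the min-max principle applied to $\mathcal V$.

To describe $S$ approximately, let $f=\sum_jg_jf_j/\sqrt{Wb}$ with independent standard Gaussians $g_j$. Then $cf(x)$ is Gaussian with variance $\psi(x)$. With $a=\kappa/8$,
$$\mathbb E\|f\|^2\le\frac2{\lambda'^2},\qquad\mathbb E\|cf\|_\pi^2\le\frac2{(C_0-1)^2},\qquad\mathbb E\,\nu(S\cap\{|cf|\le a\})\le a.$$
With probability at least $1/4$, all three quantities are at most four times these bounds. Repeat until this occurs.

Now $\|f\|_{L^1(\beta)}\le4/\lambda'$, so $cf$ is in the convex hull of the functions $\pm(4/\lambda')c(\cdot,y)$ with $\beta(y)>0$. Their $L^2(\pi+\nu)$ norms are at most $4\sqrt{Wb}/\lambda'$. Sparsification gives an average $\bar f$ of $O(W/\lambda^2)$ of them within $1/(C_0-1)$ of $cf$.

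Let $S'=\{|\bar f|>a/2\}$. Let $\mathcal S$ consist of all sets defined in this way by such averages, with any $y\in Z$ allowed. Markov's inequality gives
$$\pi(S')\le\frac{64}{a^2(C_0-1)^2},\qquad\nu(S\setminus S')\le\frac\kappa2+\frac4{a^2(C_0-1)^2}.$$
Both are at most $\kappa$ for a large absolute constant $C_0$. ∎

### Proof of Lemma 6

Write $c=c_H$ and $\kappa_1=\kappa^2/s^2$. Let $X,Z$ be the two sides of $H$, and let $\nu_1,\nu_2$ be the marginals of $\nu$.

*Trimming.* Draw $h=\Theta(WL/\kappa_1)$ independent edges $(x_j,y_j)$ from $\nu$. Define
$$a(x)=\frac1h\sum_jc(x,y_j),\qquad a'(x)=\frac1h\sum_jc(x,y_j)\mathbf 1\{(x,y_j)\text{ bad}\},\qquad a(y)=\frac1h\sum_jc(x_j,y).$$
The summands lie in $[0,W]$. By the Chernoff bound, with high probability each of these averages whose expectation exceeds $\kappa_1$ is at least half its expectation. Put
$$X_0=\{x:a(x)\le1/\kappa,\ a'(x)\le\kappa_1\},\qquad Z_0=\{y:a(y)\le1/\kappa\}.$$
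Only users with $a(x)\le1/\kappa$ need to read entries. Each reads at most $h/(\kappa\theta^2W)=\tilde O(\theta^{-2})$ of them.

We have $\int a\,d\pi_1=\int a\,d\pi_2=1$ and $\int a'\,d\pi_1\le\kappa\kappa_1$. Hence $\pi_1(X\setminus X_0)\le2\kappa$ and $\pi_2(Z\setminus Z_0)\le\kappa$.

Under the measures $(\pi_1+\nu_1)|_{X_0}$ and $(\pi_2+\nu_2)|_{Z_0}$, all row and column sums are at most $1+2/\kappa\le b$. The bad pairs have mass at most $2(\kappa\kappa_1+2\kappa_1)\le\kappa/(4s^2)$. Both properties pass to smaller measures.

*Filtering.* Let $k$ count the singular values of $c_H$ above $\lambda_0/C_0^2$. Start from $\pi_1|_{X_0}$ and $\pi_2|_{Z_0}$. Apply Lemma 5 to the users with $\nu_1|_{X_0}$ and $\lambda=\lambda_0/C_0^2$. Then apply it to the arms with $\nu_2|_{Z_0}$ and $\lambda=\lambda_0/C_0$.

We obtain sets $S_1,S_1',S_2,S_2'$ and measures
$$\alpha=\pi_1|_{X_0}+\nu_1|_{X_0\setminus S_1},\qquad\beta=\pi_2|_{Z_0}+\nu_2|_{Z_0\setminus S_2},$$
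with $\sigma_{k+1}(c;\alpha,\beta)\le\lambda_0$.

*The container.* Take $Y'=\tilde Y$ and $w'=(2s+1)w$. Every pair with $|\mu^0-\tilde Y|>w'$ is bad, so Lemma 3 applies. Tameness makes its running time quasi-polynomial.

For each listed configuration, let $F$ consist of the edges that are wide or have an end in
$$(X\setminus X_0)\cup(Z\setminus Z_0)\cup S_1'\cup S_2'.$$
If the configuration satisfies (2), then $|F|/e(H)\le\kappa+2\kappa+\kappa+\kappa+\kappa=1/4$.

An outlier has $|\mu^0-\tilde Y|>2sw'$. By (1), an outlier outside $F$ therefore has an unenclosed end. That end lies in $S_i\setminus S_i'$, or else in $X_0\setminus S_1$ or $Z_0\setminus S_2$, where $\alpha\ge\nu_1$ and $\beta\ge\nu_2$. Such outliers have $\nu$-mass at most $4\kappa<1/3$.

Both required inequalities can be checked, so the algorithm can select a suitable $F$. Given $(H,W,Y,\tilde Y)$, this set is determined by the $h$ drawn edges, the sets $S_1',S_2'$, and a member of $\mathcal E$. Each has a description of $\tilde O(W)$ bits that does not refer to $\nu$. This defines $\mathcal C$. ∎

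### Proof of Proposition 1

Let $\theta=n^{-2\varepsilon}/10$ and $N_0=Qn\theta^{-3}/q$, where $Q$ is a sufficiently large polynomial in $d$ and $L$. Put
$$m=N'D,\qquad\rho=q/D,\qquad D'=\lceil m/K\rceil,\qquad\kappa_2=\kappa^3/s^2.$$
From $N_0\le N'\le n$ we get $\rho D\ge Q\theta^{-3}$, $\rho D'\ge Q\theta^{-3}$ and $D'\le2m/K$.

We use three independent samples, each containing every pair of $G$ independently with probability $\rho$. With high probability, each has at most $2q$ pairs per user.

*Step 1: estimate.* Apply Lemma 4 to the first sample. A fixed set of $j$ pairs avoids the sample with probability at most $e^{-\rho j}$. By a union bound over the family in Lemma 4, with high probability the number of bad pairs in $G$ is at most
$$\tilde O(n/\theta)/\rho\le\tilde O(1)\,\theta^2m/Q\le\kappa_2\theta m/16.$$

*Step 2: remove vertices with many errors.* Split the arms into at most $2K$ copies, each of degree at most $D'$. Copies inherit the arm's vector $u_y$. Give users weight $D$ and copies weight $D'$, so the total weight is at most $5m$.

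Delete each vertex $z$ that has at least $\frac34\rho\kappa_2\theta\,\mathrm{wt}(z)$ bad pairs in the second sample. By the Chernoff bound, with high probability:

- every surviving vertex has at most $\kappa_2\theta\,\mathrm{wt}(z)$ bad pairs in $G$;
- every deleted vertex has at least half that number.

By Step 1, the deleted vertices have total weight at most $m/4$. So at least $3m/4$ edges survive.

*Step 3: decompose.* While at least $m/2$ edges remain, apply Lemma 1 and remove the edges of the piece found. The pieces contain at least $m/4$ edges in total. In each piece,
$$\theta\,\mathrm{wt}(z)\le\deg_Hz\le\mathrm{wt}(z).$$
Thus each piece satisfies the hypotheses of Lemma 6 with $W_H=e(H)/(\theta^2DD')\ge1$. Each user belongs to at most $1/\theta$ pieces.

*Step 4: contain the outliers.* Read the third sample. In each piece, boost Lemma 6 over the sampled outliers. Let $F_H$ consist of the edges lying in more than half of the resulting containers. If no outlier was sampled, take $F_H=\emptyset$.

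Then $F_H$ contains every sampled outlier of $H$, and $|F_H|\le e(H)/2$. Accept the edges of $H\setminus F_H$. At least $m/8$ edges are accepted in total. Processing the pieces in parallel takes $O(L)$ batches, each with $\tilde O(\theta^{-3})\le\tilde O(q)$ reads per user.

The set $F_H$ lies in a family of log-cardinality $\tilde O(W_H)$ that is fixed before the third sample is drawn. The outliers outside $F_H$ all avoid that sample. A union bound shows that, with high probability, there are at most $\tilde O(W_H)/\rho$ of them. Finally,
$$\sum_H\frac{W_H}\rho\le\frac{m}{\theta^2DD'\rho}\le\frac K{\theta^2q}=O(n^{1+\delta}/q).\qquad\blacksquare$$

### Proof of Theorem 2

Initially all pairs with $y\in S_x$ are pending. In one sweep, group the users by the dyadic interval $[D,2D)$ containing their number of pending pairs. Treat each group by the first applicable rule.

1. If $D\le q$, read and output all its pending entries.
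2. If it has fewer than $N_0$ users, output zero for its pending entries.
3. Otherwise choose $D$ pending pairs per user, apply Proposition 1, and output $\tilde Y$ on the accepted pairs.

Each sweep settles at least $1/16$ of the pending pairs. There are therefore $O(L)$ sweeps, each with $O(L)$ groups. Each group contributes $\tilde O(n^{1+\delta}/q)$ users with an error above $\Lambda w$. A union bound over the $\mathrm{poly}(n,L)$ randomized steps gives the stated probability. ∎

### Proof of Theorem 1

Fix an epoch of length $T'$. With high probability, for every user $x$ and every interval $I$ within this epoch and the preceding one, her number of arrivals in $I$ lies between $p_x|I|/2-O(L)$ and $2p_x|I|+O(L)$. Assume this event.

Each ungrouped user arrives $O(L)$ times. Together these users cost $O(\min(T',NL))=\tilde O(\sqrt{nT'})$.

In a group with parameters $N',\tau$, we have $N'\tau\le T'$ and $p_xT'=\Theta(\tau)$ for every member. Each member therefore arrives $O(\tau)$ times.

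Consider a batch requiring at most $j\ge L$ pulls per user. Some member arrives at most $j$ times during the batch, so every member arrives $O(j)$ times. Thus a phase contains $\tilde O(q/\Delta^2)$ arrivals of each member.

For the analysis, draw the entire table $Y$ of each phase in advance, independently of the oracle's random choices. With high probability $|Y-\mu|\le w/2$ everywhere. Theorem 2 then applies in every phase with $w\ge2\zeta$. In such a phase, all but $\Gamma/q$ users have $|\hat Y-\mu|\le\Delta/8$ throughout $S_x$.

Call a user *sound* at scale $\Delta$ if this accuracy held for her in all earlier phases. By induction, her set $S_x$ contains an optimal arm, and all its arms have gap at most $\Delta$. The sets only shrink, so that gap bound remains valid whatever happens later.

Consider a phase with $w\ge2\zeta$. Since $\Delta\ge\Delta_*$ and $\Gamma\ge N'$, we have $q\le2\Delta\sqrt{\Gamma\tau/N'}$. The sound users incur regret
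$$\tilde O(N'q/\Delta)=\tilde O(\sqrt{\Gamma N'\tau})$$
during the phase. At most $\Gamma/q$ users cease to be sound. Their regret over the rest of the epoch is
$$O(\Gamma\Delta\tau/q)=O(\sqrt{\Gamma N'\tau}).$$

From the first scale with $\Delta<\Delta_*$ or $w<2\zeta$, the remaining sound users lose at most $\Delta_*+16(\Lambda+1)\zeta$ per arrival. The first term sums to $O(\sqrt{\Gamma N'\tau})$.

There are $O(L)$ groups and $O(L)$ phases per group. The failure events have total probability at most $1/T'$. Since $\Lambda=O(r^2)$, the expected regret of the epoch is
$$\tilde O(\sqrt{\Gamma T'})+O(r^2\zeta T').$$
Summing over the epochs and using $\Gamma=\tilde O(n^{1+\delta})$ gives the regret bound. The running time is dominated by the $O(L^2)$ oracle calls in each epoch. ∎
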